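\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\vol}{\operatorname{vol}}

\title{Deterministic Spectral Partitioning in Close to Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral gap $\lambda_2$ of a graph is the second smallest eigenvalue
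of its normalized Laplacian. Fast algorithms approximate it by running the
power method from a random vector. Let $G$ be a connected graph with $n$
vertices, $m$ edges and polynomially bounded positive integer weights, and
fix $\delta>0$. We give a deterministic algorithm that runs in
\[
    O(m^{1+\delta})
\]
time, approximates $\lambda_2$ within a constant factor, and returns a
vector attaining its estimate. It therefore finds a cut of conductance
$O(\sqrt{\lambda_2})$, as in Cheeger's inequality. The constants depend on
$\delta$ and on the exponent in the weight bound. To our knowledge, earlier
deterministic algorithms with these guarantees needed essentially quadratic
time, even on bounded-degree graphs. In the same time we find balanced cuts
with a Cheeger-type guarantee, and expander decompositions of conductance
$\Omega(1/\log^2n)$ that cut at most any prescribed constant fraction of
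the weight.

The main step is a deterministic search for a large eigenvalue of a sparse
symmetric matrix with bounded absolute row sums. We raise the matrix to a
constant power and mark the columns that contain a large entry. The other
columns can be colored so that every row is spread over the colors. Keeping
only the monochromatic blocks of their Gram matrix, rescaling, and rounding
gives a matrix of the same kind with polynomially smaller blocks. After a
constant number of levels, the matrix is certified to be small away from
the marked columns, and the marked columns supply a start vector.
\end{abstract}

\section{Introduction}

Spectral partitioning finds a sparse cut in a graph by sorting the vertices
along an eigenvector. For a graph with edge weights $w$ and weighted
degrees $d$, the relevant eigenvalue is
\[
    \lambda_2=\min_{f\ne0,\ \sum_vd_vf_v=0}\
    \frac{\sum_{uv\in E}w_{uv}(f_u-f_v)^2}{\sum_vd_vf_v^2}.
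\]
A minimizer is called a Fiedler vector. The proof of Cheeger's
inequality~\cite{Alo86,SJ89} turns any admissible $f$ with quotient
$O(\lambda_2)$ into a cut of conductance $O(\sqrt{\lambda_2})$. Conversely,
a lower bound on $\lambda_2$ certifies that the graph is an expander and
that its lazy random walk mixes quickly.

With randomness, these tasks take nearly linear time. Spielman and
Teng~\cite{ST14} compute a $(1+\eps)$-approximate Fiedler vector by
repeatedly applying a Laplacian solver to a random vector. Orecchia,
Sachdeva and Vishnoi~\cite{OSV12} find balanced cuts with the Cheeger
guarantee from random projections of a heat kernel. Random projections also
drive the expander decompositions of Saranurak and Wang~\cite{SW19} and of
Agassy, Dorfman and Kaplan~\cite{ADK23}. When a constant fraction of the
edges may be cut, these reach conductance $\Omega(\log^{-3}n)$ and
$\Omega(\log^{-2}n)$, respectively.

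Without randomness, the known methods lose either a factor of $n$ in time
or a polylogarithmic factor in quality. The first kind tries all $n$
coordinate vectors as start vectors, after making the matrix sparse; see
\cite{BDM24,Reg26} for matrices with bounded entries. Li and
Vaughn~\cite{LV26} sparsify graphs deterministically in
$m^{1+o(1)}+\widetilde O_\eps(n^2)$ time, which brings this approach to
$n^{2+o(1)}$ time for Fiedler vectors. That is almost linear only for dense
graphs. The second kind uses flows. Chuzhoy, Gao, Li, Nanongkai, Peng and
Saranurak~\cite{CGL20} approximate balanced cuts within a factor
$(\log m)^{O(r^2)}$ in $m^{1+O(1/r)+o(1)}$ time for fixed $r$.
Chuzhoy~\cite{Chu23} obtains a fixed power of the logarithm in
almost-linear time. Her expander decomposition, of conductance
$\log^{-9-o(1)}n$, is the one used in~\cite{LV26}. These flow algorithms
are not guaranteed to distinguish constant conductance from conductance
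$1/\log n$.

\paragraph{Our result.}
Fix $\delta>0$, and let $G$ be a connected graph with polynomially bounded
positive integer weights. Each of the following can be done
deterministically in $O(m^{1+\delta})$ time. Hidden constants depend on
$\delta$ and on the exponents in the polynomial bounds.
\begin{enumerate}
\item Find a vector as above with quotient $O(\lambda_2)$, and a cut of
conductance $O(\sqrt{\lambda_2})$ (Theorem~\ref{thm:fiedler}). The
eigenvalue statement extends to arbitrary polynomially bounded vertex
masses, and to the least eigenvalue of a nonsingular symmetric diagonally
dominant matrix with polynomially bounded integer entries
(Theorem~\ref{thm:sdd}).
\item Given $0<b\le1/2$ and $n^{-O(1)}\le\lambda\le1$, find a
$(b/2)$-balanced cut of conductance $O(\sqrt\lambda)$, or correctly report
that all $b$-balanced cuts have conductance $\Omega(\lambda)$
(Theorem~\ref{thm:balanced}).
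\item For constant $\eps>0$, cut at most an $\eps$ fraction of the weight
so that every remaining cluster has conductance $\Omega(\eps^2/\log^2n)$
(Theorem~\ref{thm:decomposition}).
\end{enumerate}
The second statement has the guarantee of~\cite{OSV12} up to a constant
factor. For constant $\eps$, the third has the conductance
of~\cite{ADK23} up to a constant factor. Our constants grow very quickly
with $1/\delta$. We do not obtain a $(1+\eps)$-approximation of
$\lambda_2$, or a running time of $m\log^{O(1)}n$.

\paragraph{Shrinking the blocks of a matrix.}
Let $M$ be symmetric with absolute row sums at most one. We want to find a
large eigenvalue of $M$ or show that there is none. A large entry of $M$
reveals such an eigenvalue directly. Suppose instead that all entries are
much smaller than $1/K$, where $K$ is a small power of $n$. We can then
color the coordinates with $K$ colors so that each row has mass at most
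$2/K$ on each color. Let $I_k$ be the coordinate projector for color $k$,
and put
\[
    A=\frac K2\sum_{k=1}^KI_kM^2I_k .
\]
The coloring keeps the absolute row sums of $A$ at most one, despite the
factor $K$. The Cauchy--Schwarz inequality gives $A\succeq M^2/2$, so a
large eigenvalue of $M$ survives in $A$. Moreover, $A$ is block diagonal
with blocks of size about $n/K$. After a constant number of such steps the
blocks are so small that a large eigenvalue forces a large entry.

\paragraph{Carrying a vector back.}
The rescaling can also inflate small eigenvalues by a factor $K$, and these
factors would multiply to $n$ over the recursion. We therefore apply the
step to $M^t$ for a large constant $t$. A vector that detects an eigenvalue
$K^{-O(1)}$ of $M^t$ yields one that detects an eigenvalue $K^{-O(1/t)}$ of
$M$, so a single threshold works at all levels. The row bound on each color
also keeps the vector spread over many coordinates. This second property
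is the source of the balanced cuts.

\paragraph{Keeping the matrices sparse.}
Powering increases the number of entries, so each level ends by rounding
the matrix to a sparse one. Rounding reduces to choosing signs for the
edges of a graph so that the signed adjacency matrix has small norm, the
problem studied by Bilu and Linial~\cite{BL06}. A matrix pessimistic
estimator of the kind used in~\cite{LV26} takes quadratic time to evaluate
column by column. We instead apply Cauchy--Schwarz a constant number of
times, each time pairing edges whose far endpoints lie in a common block.
What remains is a family of scalar sums over edge-disjoint closed walks.
The pairing is modeled on the algorithm of Blum, Kalai and
Wasserman~\cite{BKW03} and on short cycle decompositions~\cite{LSY19}.

\paragraph{From matrices to graphs.}
The search only separates norm $n^{-c}$ from norm $n^{-\delta}$, where $c$
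is much smaller than $\delta$. This suffices for graphs. A lazy random walk
of length $\Theta(\lambda^{-1}\log n)$ has second eigenvalue
$n^{-\Theta(\lambda_2/\lambda)}$, so a constant factor in the exponent is a
constant factor in $\lambda_2$. We compute a sparse approximation of the
walk by repeated squaring, following Peng and Spielman~\cite{PS14} and
Cheng et al.~\cite{CCL15}. Alternating powering with degree reduction is
also the pattern of Reingold's algorithm~\cite{Rei08}, and recursion on
many equal vertex classes is used for cuts in~\cite{CGL20}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and lists the algorithms we quote.
Section~\ref{sec:rounding} gives the rounding procedure, and
Section~\ref{sec:search} gives the eigenvalue search.
Section~\ref{sec:graphs} applies the search to random walks.
Section~\ref{sec:partitioning} derives the results stated above.

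\section{Preliminaries}
\label{sec:prelim}

Graphs are undirected and have positive edge weights. We write $d_v$ for
the weighted degree, $\vol(S)=\sum_{v\in S}d_v$, and $w(S,S')$ for the
weight between disjoint sets. The Laplacian is $L_G$, and the energy of a
vector is $\cE(f)=f^\top L_Gf$. A cut is $b$-balanced if each side has
volume at least $b\vol(V)$. Its conductance is its weight divided by the
smaller of the two volumes. A set $A$ is \emph{$\phi$-expanding} if
\[
    w(Y,A\setminus Y)\ge\phi\vol(Y)
    \qquad\text{for all }Y\subseteq A\text{ with }\vol(Y)\le\vol(A)/2,
\]
with volumes measured in the whole graph. For such a set, Cheeger's
inequality says that $y^\top L_{G[A]}y\ge(\phi^2/2)\sum_{v\in A}d_vy_v^2$
whenever $\sum_{v\in A}d_vy_v=0$.

For a matrix, $\norm A$ is the operator norm and $\norm A_\infty$ is the
largest absolute row sum. Symmetric matrices satisfy
$\norm A\le\norm A_\infty$. We write $X'=(1\pm\eps)X$ for
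$(1-\eps)X\preceq X'\preceq(1+\eps)X$.

Every algorithm receives a size parameter $N\ge n$. The parameters $\delta$
and $h$ are fixed, hidden constants may depend on them, and $N$ is assumed
to be sufficiently large in terms of them. We take $0<\delta\le1$. Running
times count arithmetic operations. All error tolerances in the paper are at
least $N^{-O(1)}$.

\begin{theorem}[Known deterministic algorithms]
\label{thm:known}
The following tasks have deterministic algorithms. In (b)--(d), the graph
has at most $N^{O(1)}$ vertices and edges, and the time is
$(m+n)N^{o(1)}$.
\begin{enumerate}[label=(\alph*)]
\item \cite{KLP16} Given $a_1,\dots,a_k>0$ and $0<\eps\le1/2$, compute a
graph whose Laplacian is $(1\pm\eps)$ times that of the \emph{product
graph} with weights $a_ua_v$. The time and output size are
$k(\eps^{-1}\log(k+2))^{O(1)}$.
\item \cite{Chu23}, in the form stated in \cite{LV26}. Partition an
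unweighted graph into $\phi$-expanding sets with $\phi\ge\log^{-O(1)}N$,
cutting at most half of the edges.
\item \cite{CGL20} Solve a Laplacian system with weights between
$N^{-O(1)}$ and $N^{O(1)}$, to any prescribed relative error $N^{-O(1)}$ in
the energy norm.
\item \cite{BCK23} Find a minimum $s$--$t$ cut for integer capacities at
most $N^{O(1)}$.
\end{enumerate}
\end{theorem}

Sections~\ref{sec:rounding} and~\ref{sec:search} use none of these.

\section{Deterministic Matrix Rounding}
\label{sec:rounding}

The goal of this section is to replace a matrix with bounded row sums by
one that has few entries in every row. We first find a good signing and
then use it to remove one binary digit at a time.

\begin{lemma}[Signing]
\label{lem:signing}
Fix an integer $h\ge1$. Let $E$ be a set of $m$ ordered pairs $(u_e,v_e)$
on $n$ vertices, and let $1/\eta\ge2$ be an integer. For some
$\kappa=(\eta^{-1}\log N)^{O(1)}$ and $L=N^{1/h}\kappa$, one can find signs
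$s_e\in\{\pm1\}$ deterministically in $O((m+n)\kappa)$ time such that, for
all $x,y\in\R^n$,
\begin{equation}
\label{eq:signing}
    \Bigl|\sum_es_e\,x_{u_e}y_{v_e}\Bigr|
    \le\eta\sum_e\bigl(x_{u_e}^2+y_{v_e}^2\bigr)
       +L\bigl(\norm x^2+\norm y^2\bigr).
\end{equation}
Moreover, $|\sum_{e:u_e=v}s_e|\le\eta\,|\{e:u_e=v\}|+L$ for every vertex
$v$, and the same holds with $v_e$ in place of $u_e$.
\end{lemma}

\begin{proof}
Number the vertices $0,\dots,n-1$ and put $b=\lceil N^{1/h}\rceil$. A
\emph{$j$-block} is a maximal set of vertices on which
$\lfloor v/b^j\rfloor$ is constant. Thus there is one $h$-block, and the
$0$-blocks are singletons. Set $\eta_h=\eta$ and $\eta_{j-1}=\eta_j^2$.

\paragraph{A tree of instances.}
An \emph{instance of height $j$} is a multiset of arcs, each having its
tail and head in a common $j$-block. Every arc is labeled by a nonempty
subset of $E$, and labels within one instance are pairwise disjoint. The
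sign of an arc is the product of the $s_e$ over its label. The root is $E$
itself, with singleton labels and height $h$.

Consider an instance of height $j\ge1$ and put $g=\eta_j^{-2}$. Form as
many disjoint groups of $g$ arcs as possible, where the arcs of a group
have the same tail and have heads in the same $(j-1)$-block. At most $bg$
arcs are left over at each tail. Number the arcs of each group from $1$ to
$g$. For each ordered pair $p\ne q$ in $[g]$, create a child instance with
one arc per group. This arc goes from the head of arc $p$ to the head of
arc $q$, and its label is the union of their labels. The child is an
instance of height $j-1$, and the sign of the new arc is the product of the
two old signs.

The leaves have height zero, so all of their arcs are loops. Add two more
leaves with singleton labels, one with the loops $(u_e,u_e)$ and one with
the loops $(v_e,v_e)$. There are $\eta^{-O(1)}$ instances in total, and the
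labels of each have total size at most $m$. They can therefore be built by
sorting within the stated time.

\paragraph{Choosing the signs.}
We use a scalar pessimistic estimator~\cite{Rag88}. Fix the signs $s_e$ one
at a time, and call a loop \emph{decided} once its whole label is fixed.
Let $r$ be the number of leaves, and put
\[
    \Phi=\sum_{\text{leaves }I}\ \sum_v\ \sum_{\xi=\pm1}\
    \prod_{\substack{a\in I\text{ a decided}\\\text{loop at }v}}
    (1+\xi\eta_0s_a).
\]
Initially $\Phi=2nr$. Since labels are disjoint, fixing $s_e$ decides at
most one loop in each leaf. The average of $\Phi$ over the two choices is
thus its current value. In $O(r)$ operations we find a choice that does not
increase $\Phi$.

At the end every product is at most $2nr$. We have
$\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Hence, if a leaf has $k$ loops at $v$,
their signs sum in absolute value to at most $\eta_0k+L_0$, where
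\[
    L_0=b+\eta_0^{-1}\ln(2nr).
\]
The two extra leaves give the last assertion of the lemma.

\paragraph{The bilinear bound.}
Put $L_j=\eta_j^{-3}L_{j-1}$. We show by induction that each instance of
height $j$ satisfies \eqref{eq:signing} with $\eta_j$ and $L_j$. For $j=0$
this follows from the preceding bound and $2|x_vy_v|\le x_v^2+y_v^2$.

Let $j\ge1$. For a group $\Gamma$, put
$Y_\Gamma=\sum_{a\in\Gamma}s_ay_{v_a}$. Let $Q$ be the sum of $y_{v_a}^2$
over all grouped arcs. When we expand $\sum_\Gamma Y_\Gamma^2$, the
diagonal terms give $Q$. The terms in positions $(p,q)$ give the bilinear
form of the child $(p,q)$, evaluated at $(y,y)$. By induction,
\[
    \sum_\Gamma Y_\Gamma^2
    \le Q+2(g-1)\eta_j^2Q+2g^2L_{j-1}\norm y^2
    \le3Q+2g^2L_{j-1}\norm y^2.
\]
A group with tail $u$ contributes
$|x_uY_\Gamma|\le\eta_jgx_u^2+\eta_jY_\Gamma^2/4$. All groups together
therefore contribute at most
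\[
    \eta_j\sum_{a\text{ grouped}}\bigl(x_{u_a}^2+y_{v_a}^2\bigr)
    +L_j\norm y^2.
\]
A leftover arc contributes at most $\eta_jy_{v_a}^2+x_{u_a}^2/(4\eta_j)$.
The second terms sum to at most $bg\norm x^2/(4\eta_j)\le L_j\norm x^2$.
This completes the induction. Finally,
$L_h\le N^{1/h}(\eta^{-1}\log N)^{O(1)}$.
\end{proof}

\begin{lemma}[Rounding]
\label{lem:round}
Fix $h\ge1$. Let $A$ be a symmetric $n\times n$ matrix with $m$ nonzero
entries and $\norm A_\infty\le1$, and let $0<\eps\le1/2$. For some
$\kappa=(\eps^{-1}\log N)^{O(1)}$, a deterministic algorithm
$\textsc{Round}(A,\eps)$ computes in $O((m+n)\kappa)$ time a symmetric
matrix $\widetilde A$ such that:
\begin{enumerate}[label=(\roman*)]
\item each entry of $\widetilde A$ is a nonnegative multiple of the
corresponding entry of $A$;
\item $\norm{\widetilde A}_\infty\le1$ and
$\norm{\widetilde A-A}\le\eps$;
\item each absolute row sum changes by at most $\eps$;
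\item each row of $\widetilde A$ has at most $N^{1/h}\kappa$ nonzero
entries.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the digit-by-digit rounding of discrepancy theory~\cite{LSV86}. Put
$p=\lceil\log_2(8n/\eps)\rceil$ and $1/\eta=\lceil64p/\eps\rceil$. Let $L$
be as in Lemma~\ref{lem:signing}, and put
$q=\lceil\log_2(128L/\eps)\rceil$. Round the off-diagonal entries toward
zero to multiples of $2^{-p}$. This changes the matrix by at most $\eps/8$
in both norms.

For $i=p,p-1,\dots,q+1$, consider the entries above the diagonal that are
odd multiples of $2^{-i}$. Apply Lemma~\ref{lem:signing} once to the
positive ones and once to the negative ones. Add $s_e2^{-i}$ to the
magnitude of each such entry and of its mirror image. All off-diagonal
entries are now multiples of $2^{-(i-1)}$. No entry changes sign, and zero
entries stay zero.

Suppose that the absolute row sums are at most $2$ before stage $i$. Then
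each row has at most $2^{i+1}$ odd entries. By Lemma~\ref{lem:signing}, the
stage changes each absolute row sum by at most $2\eta+4L2^{-i}$, and it
changes $x^\top Ax$ by at most $(4\eta+8L2^{-i})\norm x^2$. Summed over the
stages, both coefficients are at most $4p\eta+8L2^{-q}\le\eps/8$. In
particular, the row sums do stay below $2$.

At the end, all off-diagonal entries are multiples of $2^{-q}$, so a row
has at most $2^{q+1}+1$ nonzero entries. Dividing by $1+\eps/4$ restores
$\norm{\widetilde A}_\infty\le1$ and adds an error of at most $\eps/4$.
\end{proof}

\section{Finding a Large Eigenvalue}
\label{sec:search}

We now give the procedure that replaces the random start vector. It marks a
set $T$ of coordinates and guarantees that the matrix is small on all
vectors vanishing on $T$. If $T$ is nonempty, it also returns a vector on
which the matrix is large and which is spread over nearly $|T|$
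coordinates.

\begin{lemma}[Coloring]
\label{lem:color}
Let $K\ge3\ln(2nK)$ be an integer. Suppose that we are given at most $2n$
nonnegative vectors $a\in\R^n$ with $\norm a_1\le1$ and
$\norm a_\infty\le K^{-2}$, having $m$ nonzero entries in total. One can
color the coordinates with $K$ colors, deterministically and in
$O((m+n)K)$ time, so that each vector has mass at most $2/K$ on each color.
\end{lemma}

\begin{proof}
Color the coordinates in order, and maintain
\[
    \sum_a\sum_{k=1}^K
    \frac{\prod_{v\text{ of color }k}(1+K^2a_v)}
         {\prod_{v\text{ already colored}}(1+Ka_v)}.
\]
Its average over the $K$ possible colors of the next coordinate equals its
current value. Choosing the best color keeps it at most $2nK$, at a cost of
$O(K)$ operations per coordinate and per nonzero entry. If $a$ has final
mass $\alpha$ on a color, then $2^z\le1+z$ on $[0,1]$ gives
$2^{K^2\alpha}\le2nKe^K\le e^{4K/3}$. Thus $\alpha\le2/K$.
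\end{proof}

The search has three constant parameters $t,h,J$, which are fixed in the
proof below. Put
\[
    K=\lceil N^{1/J}\rceil,\qquad\tau=K^{-3/t}.
\]

\begin{algorithm}[H]
\caption{$\textsc{Search}(M)$}
\label{alg:search}
\begin{algorithmic}[1]
\Require A symmetric $n\times n$ matrix $M$ with $\norm M_\infty\le1$
\Ensure A set $T\subseteq[n]$ and, if $T\ne\emptyset$, a vector $x$
\State $M_0\gets\textsc{Round}(M,\tau/2)$ and $\cP_0\gets\{[n]\}$
\For{$j=0,\dots,J$}
  \State $T_j\gets$ the columns of $M_j^t$ with an entry of magnitude
         greater than $K^{-3}$
  \State $B_j\gets M_j^t$ with the columns in $T_j$ set to zero
  \If{$j<J$}
    \State Apply Lemma~\ref{lem:color} to the rows of $|B_j|$ and to
           $\1_P/|P|$ for all $P\in\cP_j$ with $|P|\ge K^2$
    \State Let $I_{j,k}$ project onto color $k$, and let $\cP_{j+1}$
           refine $\cP_j$ by color
    \State $A_{j+1}\gets\frac K2\sum_kI_{j,k}B_j^\top B_jI_{j,k}$
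    \State $M_{j+1}\gets\textsc{Round}(A_{j+1},\tau/2)$
  \EndIf
\EndFor
\State $T\gets T_0\cup\dots\cup T_J$; \textbf{if} $T=\emptyset$
       \textbf{then return} $T$
\State Choose $i$ with $|T_i|$ largest
\State $x\gets$ the sum of the columns $T_i$ of $M_i^t$, each signed to
       have nonnegative inner product with the sum of the earlier ones
       \label{line:start}
\For{$j=i-1,\dots,0$}
  \State $x\gets\frac K2B_jI_{j,k}x$, for the $k$ that maximizes the norm
         of this vector \label{line:lift}
\EndFor
\State \Return $T,x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Eigenvalue search]
\label{thm:search}
For every $\delta>0$ there is $c>0$ with the following property. Given a
symmetric $n\times n$ matrix $M$ with $m$ nonzero entries and
$\norm M_\infty\le1$, Algorithm~\ref{alg:search} runs in
$O((m+n)N^\delta)$ time, and:
\begin{enumerate}[label=(\roman*)]
\item every $f$ that vanishes on $T$ satisfies
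$\norm{Mf}\le N^{-c}\norm f$;
\item if $T\ne\emptyset$, then
\[
    \norm{Mx}\ge N^{-\delta}\norm x,\qquad
    \norm x_\infty\le1,\qquad
    \norm x^2\ge N^{-\delta}|T|.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Set $t=\lceil12/\delta\rceil$ and $h=\lceil4t/\delta\rceil$. Then
$\tau\ge1/K$, so the factor $\kappa$ of Lemma~\ref{lem:round} at accuracy
$\tau/2$ is at most $(2K\log N)^{O(1)}$. The exponent depends only on $h$.
We can therefore choose the constant $J$ so large that
\[
    K^6\kappa^{2t+1}\le N^{\delta/4}.
\]

\paragraph{Invariants and running time.}
We claim that $\norm{M_j}_\infty\le1$ and that $M_j$ is block diagonal with
respect to $\cP_j$. Assume this for $j$. The rows and columns of $B_j$ then
have absolute sums at most one, and its entries have magnitude at most
$K^{-3}$. So Lemma~\ref{lem:color} applies. If $v$ has color $k$, the
absolute sum of row $v$ of $A_{j+1}$ is at most
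\[
    \frac K2\sum_u|(B_j)_{uv}|\sum_{v'\text{ of color }k}|(B_j)_{uv'}|
    \le1.
\]
In particular, $0\preceq A_{j+1}\preceq I$. The matrix $A_{j+1}$ is block
diagonal with respect to $\cP_{j+1}$, and rounding does not enlarge its
support. This proves the claim for $j+1$.

A part of size at least $K^2$ shrinks by a factor of at least $K/2$ in each
level. Hence every part of $\cP_J$ has size at most
$\max\{K^2,n(2/K)^J\}=K^2$.

Each row of $M_j$ has at most $d=N^{1/h}\kappa$ nonzero entries. Thus
$M_j^t$ has at most $d^t$ in each row and column, and $A_{j+1}$ has at most
$d^{2t}$. The total time is
$O(m\kappa+nKd^{2t}\kappa\log N)=O((m+n)N^\delta)$.

\paragraph{The bound away from $T$.}
Let $f$ be a unit vector that vanishes on $T$, and put
$\sigma_j=\norm{M_jf}$. Then $B_jf=M_j^tf$, and Jensen's inequality in an
eigenbasis of $M_j$ gives $\norm{B_jf}\ge\sigma_j^t$.

The blocks of $B_J$ have size at most $K^2$ and entries of magnitude at
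most $K^{-3}$. So $\norm{B_J}\le1/K$ and $\sigma_J\le K^{-1/t}$. For $j<J$,
Cauchy--Schwarz gives
\[
    \sigma_j^{2t}
    \le\Bigl\lVert\sum_kB_jI_{j,k}f\Bigr\rVert^2
    \le K\sum_k\norm{B_jI_{j,k}f}^2
    =2f^\top A_{j+1}f
    \le2\sigma_{j+1}+\tau.
\]
Put $\rho_j=K^{-1/(t(2t)^{J-j})}$, so that $\rho_j\ge\tau$. If
$\sigma_{j+1}\le2\rho_{j+1}$, then
$\sigma_j\le(5\rho_{j+1})^{1/(2t)}\le2\rho_j$. Downward induction gives
$\norm{Mf}\le\sigma_0+\tau/2\le3\rho_0$. This proves (i) with
$c=1/(2Jt(2t)^J)$.

\paragraph{The returned vector.}
Call $x\ne0$ a \emph{witness at level $j$} if $\norm x_\infty\le1$ and
$\norm{M_jx}\ge\tau\norm x$. We use the implication
\begin{equation}
\label{eq:ratios}
    \norm{M_j^tz}\ge K^{-3}\norm z>0
    \quad\Longrightarrow\quad
    \norm{M_j^{t+1}z}\ge\tau\norm{M_j^tz}.
\end{equation}
To see it, note that the ratios $\norm{M_j^{s+1}z}/\norm{M_j^sz}$ are
nondecreasing in $s$ by Cauchy--Schwarz. The product of the first $t$
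ratios is at least $K^{-3}=\tau^t$, so the next one is at least $\tau$.

Line~\ref{line:start} forms $x=M_i^tz$ for a sign vector $z$ supported on
$T_i$. Each of these columns has norm at least $K^{-3}$, so the choice of
signs gives
\[
    \norm x^2\ge K^{-6}|T_i|=K^{-6}\norm z^2.
\]
Also $\norm x_\infty\le1$. By \eqref{eq:ratios}, $x$ is a witness at level
$i$.

Now let $x$ be a witness at level $j+1$. Since $0\preceq A_{j+1}\preceq I$,
\[
    \frac K2\sum_k\norm{B_jI_{j,k}x}^2
    =x^\top A_{j+1}x
    \ge\norm{A_{j+1}x}^2
    \ge\frac{\tau^2}4\norm x^2.
\]
Let $k$ be the color chosen in line~\ref{line:lift}, and let $z$ be
$I_{j,k}x$ with the coordinates in $T_j$ set to zero. Then
$M_j^tz=B_jI_{j,k}x$, and
\[
    \norm{M_j^tz}^2\ge\frac{\tau^2}{2K^2}\norm x^2\ge K^{-6}\norm z^2.
\]
The new vector $x'=\frac K2M_j^tz$ has $\norm{x'}_\infty\le1$, because each
row of $|B_j|$ has mass at most $2/K$ on color $k$. By \eqref{eq:ratios},
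it is a witness at level $j$. Moreover,
$\norm{x'}^2\ge(\tau^2/8)\norm x^2$.

The output is therefore a witness at level zero, and
$\norm{Mx}\ge(\tau/2)\norm x\ge N^{-\delta}\norm x$. Finally,
$\tau^{2J}=K^{-6J/t}=\Omega(N^{-\delta/2})$, so
\[
    \norm x^2\ge\Bigl(\frac{\tau^2}8\Bigr)^JK^{-6}\frac{|T|}{J+1}
    =\Omega(N^{-3\delta/4})\,|T|\ge N^{-\delta}|T|. \qedhere
\]
\end{proof}

\section{From Matrices to Graphs}
\label{sec:graphs}

In this section $G$ has $n$ vertices and $m$ edges, and each vertex has a
mass $\mu_v\ge1$. We assume that $\vol(V)\le N$ and $\mu(V)\le N$. Put
$D=\operatorname{diag}(\mu)$ and $\ip fg_\mu=f^\top Dg$. The operator
$\cL=D^{-1}L_G$ is self-adjoint for this inner product, and
$\ip f{\cL f}_\mu=\cE(f)\le N\norm f_\mu^2$. Let $\Pi$ be the orthogonal
projector onto the complement of the constant vectors. Adjoints and the
order $\preceq$ for such operators refer to $\ip\cdot\cdot_\mu$.

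We will apply Theorem~\ref{thm:search} to a long random walk with its
stationary part removed. The first task is to write down a sparse
approximation of that matrix.

\subsection{Approximating a Long Walk}

An additive error can double in each squaring, so we need relative
approximations of Laplacians. We obtain them from Lemma~\ref{lem:round} by
the peeling and decomposition scheme used in~\cite[Section~5]{LV26}.

\begin{lemma}[Relative rounding]
\label{lem:sparsify}
Fix $h\ge1$, and let $1/N\le\eps\le1/2$. Let $F$ be a graph with $n$
vertices, $m_F\le N^{O(1)}$ edges and total weight at most $N^{O(1)}$,
whose Laplacian has second smallest eigenvalue at least $N^{-O(1)}$. For
some $\kappa=(\eps^{-1}\log N)^{O(1)}$, one can deterministically compute a
graph with Laplacian $(1\pm\eps)L_F$ and at most $nN^{1/h}\kappa$ edges, in
$m_F\kappa N^{o(1)}$ time.
\end{lemma}

\begin{proof}
Merge parallel edges and round all weights down to multiples of a
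sufficiently small $N^{-O(1)}$. By the eigenvalue bound, this changes $L_F$
by a factor $1\pm\eps/4$. The binary expansions of the weights split $F$
into $O(\log N)$ scaled unweighted graphs. It suffices to approximate each
of these within $1\pm\eps/4$.

Take such a graph, with $m'$ edges, and put $\Delta=\lceil m'/(2n)\rceil$.
Repeatedly set aside a vertex of degree less than $\Delta$, together with
its edges. At least $m'/2$ edges remain, and the remaining degrees $d'_v$
are at least $\Delta$. Apply Theorem~\ref{thm:known}(b), and let $F'$
consist of the edges inside the clusters. It has at least $m'/4$ edges.

Split each remaining vertex into $\lceil d'_v/\Delta\rceil\le2d'_v/\Delta$
copies, each incident to at most $\Delta$ edges of $F'$. There are at most
$8n$ copies. Let $A$ be the adjacency matrix on the copies. Compute
$\Delta\cdot\textsc{Round}(A/\Delta,\eps')$ with $\eps'=\eps\phi^2/32$ and
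size parameter $8N$, and identify the copies again. This gives a reweighted
subgraph $F''$ of $F'$. By parts (ii) and (iii) of Lemma~\ref{lem:round},
every $y$ satisfies
\[
    |y^\top(L_{F''}-L_{F'})y|
    \le2\eps'\Delta\sum_v\lceil d'_v/\Delta\rceil y_v^2
    \le4\eps'\sum_vd'_vy_v^2.
\]
Neither quadratic form changes if we add a constant to $y$ on a cluster. We
may thus center $y$ on each cluster. Cheeger's inequality then bounds the
right side by $(8\eps'/\phi^2)y^\top L_{F'}y=(\eps/4)y^\top L_{F'}y$.

Output $F''$ and repeat on the edges outside $F'$. After $O(\log N)$ rounds
no edges are left.
\end{proof}

To make $G$ connected, add a path through all vertices with edge weights
$N^{-4}$. This increases $\cE(f)$ by at most $4N^{-4}\norm f_\mu^2$. Let
$\cL'$ be the operator of the enlarged graph, so that
$0\preceq\cL'\preceq2NI$, and put
\[
    W=I-\frac{\cL'}{4N}.
\]

\begin{lemma}[Sparse walk]
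\label{lem:walk}
For every $\delta>0$ there is $0<\beta\le\delta/8$ with the following
property. Given a power of two $s\le N^5$, one can deterministically
compute in $O((m+n)N^{\delta/2})$ time the nonzero entries of a
self-adjoint matrix $\widetilde H$ such that
\[
    \norm{\widetilde H}_\infty\le2,\qquad
    \norm{\widetilde H-\Pi W^s}_\mu\le N^{-\beta}.
\]
\end{lemma}

\begin{proof}
Call a matrix a \emph{walk} if it is nonnegative and self-adjoint and has
row sums one. For a walk $P$, the matrix $D(I-P)$ is the Laplacian with
edge weights $\mu_uP_{uv}$. Write $s=2^p$, and put $\eps=N^{-\beta}/(p+1)$
and $h=\lceil8/\delta\rceil$. Starting from $P_0=W$, we construct walks
$P_i$ with
\begin{equation}
\label{eq:chain}
    I-P_i=(1\pm i\eps)(I-W^{2^i}).
\end{equation}

Assume \eqref{eq:chain} for $i$, and put $X=I-W^{2^i}$ and $X'=I-P_i$.
Since $0\preceq X\preceq2I-X$, we also have $2I-X'=(1\pm i\eps)(2I-X)$.
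Every self-adjoint $Y$ with $0\preceq Y\preceq2I$ satisfies
\[
    \ip f{Y(2I-Y)f}_\mu
    =2\min_g\bigl(\ip g{Yg}_\mu+\ip{f-g}{(2I-Y)(f-g)}_\mu\bigr),
\]
as one checks in an eigenbasis. Applying this to $X$ and $X'$ gives
$I-P_i^2=(1\pm i\eps)(I-W^{2^{i+1}})$.

The Laplacian $D(I-P_i^2)$ has edge weights
$\sum_z\mu_z(P_i)_{zu}(P_i)_{zv}$. It is therefore a sum of product graphs,
one on the support of each row of $P_i$. Approximate each of them by
Theorem~\ref{thm:known}(a), and apply Lemma~\ref{lem:sparsify} to the sum,
both with accuracy $\eps/5$. The lemma applies because the total weight is
$O(N)$ and $I-P_i^2\succeq(I-W)/2$, while the added path gives $D(I-W)$ a
second eigenvalue of at least $N^{-O(1)}$. Divide the resulting Laplacian
by $(1+\eps/5)^2$ and call it $D(I-P_{i+1})$. Then
\[
    (1-\eps)(I-P_i^2)\preceq I-P_{i+1}\preceq I-P_i^2.
\]
The upper bound shows that $P_{i+1}$ has a nonnegative diagonal. So it is a
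walk, and it satisfies \eqref{eq:chain}.

Similarly, $D\Pi$ is the Laplacian of the product graph with weights
$\mu_u\mu_v/\mu(V)$. Approximating it and scaling down gives a sparse walk
$Q$ with $(1-\eps)\Pi\preceq I-Q\preceq\Pi$. Since
$\Pi W^s=W^s-(I-\Pi)$, the matrix $\widetilde H=P_p-Q$ has the required
properties.

The total time is $(m+n)N^{1/h+O(\beta)+o(1)}$, where the constant in
$O(\beta)$ depends only on $h$. A sufficiently small $\beta$ gives the
claim.
\end{proof}

\subsection{A Low-Energy Vector or a Lower Bound}

The matrix $\widetilde H$ becomes symmetric after conjugation by $D^{1/2}$,
but this can spoil its row sums. We therefore keep only the blocks on which
the masses agree within a factor of two. This loses a factor $O(\log N)$ in
norm, which is negligible beside the powers of $N$ in
Theorem~\ref{thm:search}.

\begin{theorem}[Search in a graph]
\label{thm:graph}
For every $\delta>0$ there is $c>0$ with the following property. Given $G$
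and $\mu$ as above and $N^{-3}\le\lambda\le N$, a deterministic algorithm
computes in $O((m+n)N^\delta)$ time a set $T\subseteq V$ and, if
$T\ne\emptyset$, a vector $g=\Pi g$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\cE(f)\ge c\lambda\norm f_\mu^2$ for every $f$ with
$\norm{\Pi f}_\mu^2\ge\frac12\norm f_\mu^2$ and
$\norm{f\1_T}_\mu^2\le N^{-\delta}\norm f_\mu^2$;
\item if $T\ne\emptyset$, then
\[
    \cE(g)\le\lambda\norm g_\mu^2,\qquad
    \norm g_\infty\le1,\qquad
    \norm g_\mu^2\ge N^{-\delta}\mu(T).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s$ be the least power of two with $s\ge16N\lambda^{-1}\ln N$. Put
$H=\Pi W^s$, so that $0\preceq H\preceq I$, and obtain $\beta$ and
$\widetilde H$ from Lemma~\ref{lem:walk}.

The sets $V_i=\{v:2^i\le\mu_v<2^{i+1}\}$ partition $V$ into
$\ell=O(\log N)$ nonempty classes. Let $M^{(i)}$ be the principal submatrix
of $\frac13D^{1/2}\widetilde HD^{-1/2}$ on $V_i$. It is symmetric, and
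$\norm{M^{(i)}}_\infty\le2\sqrt2/3<1$. Apply Theorem~\ref{thm:search} to
each $M^{(i)}$, with $\beta$ in place of $\delta$. Let $c_1$ be the
constant of that theorem, let $T^{(i)}$ and $x^{(i)}$ be the outputs, and
put $T=\bigcup_iT^{(i)}$. The time so far is $O((m+n)N^{\delta/2+\beta})$.

\paragraph{The lower bound.}
Put $\gamma=3N^{-c_1}+N^{-\beta}$. A vector $f$ supported on
$V_i\setminus T$ satisfies $\ip f{Hf}_\mu\le\gamma\norm f_\mu^2$. Split an
arbitrary $f$ into its restrictions to $T$ and to the sets
$V_i\setminus T$. The triangle inequality gives
\[
    \norm{H^{1/2}f}_\mu\le\sqrt{\ell\gamma}\,\norm f_\mu+\norm{f\1_T}_\mu.
\]
For $f\ne0$ as in (i), it follows that
$\ip f{Hf}_\mu\le N^{-c_2}\norm{\Pi f}_\mu^2$ for a constant $c_2>0$.

Let $\rho=\ip{\Pi f}{\cL'\Pi f}_\mu/\norm{\Pi f}_\mu^2$, which is at most
$2N$. By Jensen's inequality and $s\le32N\lambda^{-1}\ln N$,
\[
    N^{-c_2}\ge\frac{\ip f{Hf}_\mu}{\norm{\Pi f}_\mu^2}
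    \ge\Bigl(1-\frac\rho{4N}\Bigr)^s
    \ge e^{-s\rho/(2N)}
    \ge N^{-16\rho/\lambda}.
\]
Thus $\rho\ge c_2\lambda/16$. Removing the added path leaves
$\cE(f)\ge(c_2\lambda/32-4N^{-4})\norm f_\mu^2$. This proves (i) with
$c=c_2/64$.

\paragraph{A start vector.}
Suppose that $T\ne\emptyset$. Choose $i$ with $\mu(T^{(i)})$ largest, and
put $z=2^{i/2}D^{-1/2}x^{(i)}$, extended by zero outside $V_i$. Then
\[
    \norm z_\infty\le1,\qquad
    \norm z_\mu^2\ge\frac{N^{-\beta}\mu(T)}{2\ell},\qquad
    \norm{Hz}_\mu\ge(3N^{-\beta}-N^{-\beta})\norm z_\mu.
\]
Let $z_0$ be the projection of $\Pi z$ onto the eigenspaces of $\cL'$ with
eigenvalue at most $\lambda/4$. On the other eigenspaces, $W^s$ has norm at
most $e^{-s\lambda/(16N)}\le1/N$. Hence
$\norm{z_0}_\mu\ge N^{-\beta}\norm z_\mu$.

\paragraph{Inverse iteration.}
Put
\[
    R=(I+\cL'/\lambda)^{-1},\qquad
    k=\lceil6\beta\ln N\rceil,\qquad
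    y=R^k\Pi z.
\]
The maximum principle gives $\norm R_\infty\le1$, so $\norm y_\infty\le2$.
The component $z_0$ gives
\[
    \norm y_\mu\ge(4/5)^kN^{-\beta}\norm z_\mu\ge N^{-3\beta}\norm z_\mu.
\]
For an eigenvalue $\theta>\lambda/2$ we have
$\theta(1+\theta/\lambda)^{-2k}\le\frac32\lambda(2/3)^{2k}$. Splitting the
spectrum at $\lambda/2$ therefore gives
\[
    \cE(y)\le\ip y{\cL'y}_\mu
    \le\lambda\Bigl(\frac12+\frac32(5/6)^{2k}N^{2\beta}\Bigr)\norm y_\mu^2
    \le\frac23\lambda\norm y_\mu^2,
\]
where the last step uses $6\ln(6/5)>1$.

Applying $R$ means solving a system in $\lambda D+D\cL'$, which is a
Laplacian with one row and column deleted. Its condition number is
$N^{O(1)}$. With $k$ calls to Theorem~\ref{thm:known}(c) we thus compute
$\widetilde y$ with $\norm{\widetilde y-y}_\mu\le N^{-10}$. Return
$g=\Pi\widetilde y/3$. We have
$\norm y_\mu^2\ge N^{-7\beta}\mu(T)/(2\ell)\ge1/N$ and $\lambda\ge N^{-3}$,
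so the slack in the estimates above absorbs this error. Since
$8\beta\le\delta$, all three bounds in (ii) hold.
\end{proof}

\section{Spectral Partitioning}
\label{sec:partitioning}

The eigenvalue results follow by finding the scale $\lambda$ at which $T$
becomes empty. The results on balanced cuts and decompositions also use the
size of $T$. In each theorem we may first increase $N$ to the constant
required in Section~\ref{sec:prelim}. When $N\le n^a$, replacing $\delta$
by $\delta/a$ gives the time $O(m^{1+\delta})$ stated in the introduction.

\subsection{Approximate Eigenvectors}

\begin{theorem}[Deterministic Fiedler vector]
\label{thm:fiedler}
For every $\delta>0$ there is $C$ with the following property. Let $G$ be a
connected graph with $m\ge1$ edges, whose edge weights and vertex masses
are at least one, and suppose that $\vol(V),\mu(V)\le N$. Let $\lambda_2$
be the second smallest eigenvalue of $D^{-1}L_G$. A deterministic algorithm
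computes in $O(mN^\delta)$ time a vector $g\ne0$ with $\ip g\1_\mu=0$ and
\[
    \lambda_2\le\frac{\cE(g)}{\norm g_\mu^2}\le C\lambda_2.
\]
If $\mu_v=d_v$ for all $v$, it also finds a cut of conductance at most
$\sqrt{2C\lambda_2}$.
\end{theorem}

\begin{proof}
For a centered vector $f$, Cauchy--Schwarz along a path gives
$\norm f_\mu^2\le N(\max f-\min f)^2\le N^2\cE(f)$. So
$\lambda_2\ge N^{-2}$.

Apply Theorem~\ref{thm:graph} with $\lambda=N,N/2,N/4,\dots$, and stop at
the first $\lambda$ for which $T=\emptyset$. A nonempty $T$ implies
$\lambda_2\le\lambda$, so we stop after $O(\log N)$ calls and with
$\lambda\ge N^{-2}/2$. Part (i), applied to an eigenvector, gives
$\lambda_2\ge c\lambda$. The preceding call returned a vector with quotient
at most $2\lambda\le2\lambda_2/c$. If there was no preceding call, every
centered vector has quotient at most $N=\lambda$. Halving $\delta$ absorbs
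the number of calls. The cut is the best sweep cut of $g$
\cite{Alo86,SJ89}.
\end{proof}

\begin{theorem}[Diagonally dominant matrices]
\label{thm:sdd}
For every $\delta>0$ there is $C$ with the following property. Let $S$ be a
nonsingular symmetric integer matrix with $m$ nonzero entries, trace at
most $N$, and $S_{vv}\ge\sum_{u\ne v}|S_{uv}|$ for all $v$. A deterministic
algorithm computes in $O(mN^\delta)$ time a unit vector $g$ with
$g^\top Sg\le C\lambda_{\min}(S)$.
\end{theorem}

\begin{proof}
Use the standard double cover, with vertices $v^+,v^-$ of mass one and size
parameter $4N$. If $S_{uv}<0$, add the edges $u^+v^+$ and $u^-v^-$. If
$u\ne v$ and $S_{uv}>0$, add $u^+v^-$ and $u^-v^+$. These edges have weight
$2|S_{uv}|$. Give $v^+v^-$ the weight $S_{vv}-\sum_{u\ne v}|S_{uv}|$,
omitting it if this is zero. On \emph{odd} vectors, those with
$f(v^-)=-f(v^+)$, the Laplacian acts as $2S$. The eigenvalues of $2S$ are
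nonzero eigenvalues of components of the cover, so they are at least
$(4N)^{-2}$.

Run the proofs of Theorems~\ref{thm:graph} and~\ref{thm:fiedler} with $\Pi$
equal to the projector onto odd vectors, and with the added path
$1^+,\dots,n^+,n^-,\dots,1^-$. Apart from the eigenvalue bound just proved,
those proofs use only that $\Pi$ is an orthogonal projector commuting with
$\cL'$, that $\norm\Pi_\infty\le2$, and the conclusion of
Lemma~\ref{lem:walk}. The first two properties hold because the path is
symmetric. For the third, take $\widetilde H=\Pi P_p\Pi$, which is sparse
because $\Pi$ now has two entries in each row.
\end{proof}

\subsection{Balanced Cuts and Expander Decomposition}

From now on $G$ has positive integer weights, no isolated vertices, and
$\vol(V)\le N$.

\begin{lemma}[One cut]
\label{lem:cut}
For every $\delta>0$ there is $0<c\le1$ with the following property. Given
$A\subseteq V$ and $N^{-3}\le\lambda\le1$, one can deterministically find
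sets $T,U\subseteq A$ in $O((|A|+|E(G[A])|)N^\delta)$ time such that:
\begin{enumerate}[label=(\roman*)]
\item $w(Y,A\setminus Y)\ge c\lambda\vol(Y)$ for every $Y\subseteq A$ with
$\vol(Y)\le\vol(A)/2$ and $\vol(Y\cap T)\le N^{-\delta}\vol(Y)$;
\item $w(U,A\setminus U)\le4\sqrt\lambda\vol(U)$ and
$N^{-\delta}\vol(T)/16\le\vol(U)\le\vol(A)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:graph} to $G[A]$, with the degrees in $G$ as masses.
Part (i) is the case $f=\1_Y$. If $T=\emptyset$, take $U=\emptyset$.

Otherwise, subtract a $\mu$-median from $g$. This does not decrease its
norm, since $g$ is centered. Let $\psi$ be the positive or the negative
part of the result, whichever has the larger norm. Then $0\le\psi\le2$, the
support of $\psi$ has volume at most $\vol(A)/2$, and
\[
    q:=\norm\psi_\mu^2\ge\tfrac12\norm g_\mu^2,\qquad
    \cE(\psi)\le\cE(g)\le2\lambda q,
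\]
with energies taken in $G[A]$. The sets $U_\theta=\{\psi^2>\theta\}$
satisfy
\[
    \int_0^4\vol(U_\theta)\,d\theta=q,\qquad
    \int_0^4w(U_\theta,A\setminus U_\theta)\,d\theta
    \le\sqrt{2q\,\cE(\psi)}\le2\sqrt\lambda\,q,
\]
by Cauchy--Schwarz. Levels of volume less than $q/8$ contribute at most
$q/2$ to the first integral. Among the other levels, one therefore has
$w(U_\theta,A\setminus U_\theta)\le4\sqrt\lambda\vol(U_\theta)$. Its volume
is at least $\norm g_\mu^2/16$, and sorting finds it.
\end{proof}

\begin{theorem}[Deterministic balanced cut]
\label{thm:balanced}
For every $\delta>0$ there is $c>0$ with the following property. Let $G$
have positive integer weights, no isolated vertices, and $\vol(V)\le N$.
Given $0<b\le1/2$ and $N^{-3}\le\lambda\le1$, a deterministic
$O(mN^\delta)$-time algorithm either returns a $(b/2)$-balanced cut of
conductance at most $12\sqrt\lambda$, or correctly reports that every
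$b$-balanced cut has conductance at least $c\lambda$.
\end{theorem}

\begin{proof}
Start with $S=\emptyset$. While $\vol(S)<(b/2)\vol(V)$, apply
Lemma~\ref{lem:cut} to $A=V\setminus S$. If
$\vol(T)\le(b/2)N^{-\delta}\vol(V)$, stop and make the report. Otherwise
add $U$ to $S$. Each addition has volume at least
$(b/32)N^{-2\delta}\vol(V)$, so there are $O(N^{2\delta})$ rounds.

If the loop ends without a report, then
$(b/2)\vol(V)\le\vol(S)\le\frac34\vol(V)$ and
$w(S,V\setminus S)\le4\sqrt\lambda\vol(S)$. Thus $S$ is the required cut.

Suppose that we report, and consider a $b$-balanced cut whose smaller side
has volume $\nu$. Both sides meet $A$ in volume at least
$\nu/2\ge(b/2)\vol(V)$. The smaller intersection $Y$ thus satisfies the
hypotheses of Lemma~\ref{lem:cut}(i), and the cut has weight at least
$c\lambda\nu/2$. Replacing $\delta$ by $\delta/3$ and $c$ by $c/2$ gives
the statement.
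\end{proof}

\begin{theorem}[Deterministic expander decomposition]
\label{thm:decomposition}
For every $\delta>0$ there is $c>0$ with the following property. Let $G$
have positive integer weights, no isolated vertices, and $\vol(V)\le N$.
Given $1/N\le\eps<1$, a deterministic $O(\eps^{-3}mN^\delta)$-time
algorithm partitions $V$ into $(c\eps^2/\log^2N)$-expanding sets, such that
the edges between different sets have total weight at most $\eps\,w(E)$.
\end{theorem}

\begin{proof}
Put $\lambda=(\eps/(16\log_2N))^2$. With $c$ from Lemma~\ref{lem:cut}, put
$\phi=1/\lceil1/(c\lambda)\rceil$. We process sets recursively, starting
from $V$. On a set $A$, compute $T$ and $U$ by Lemma~\ref{lem:cut}. If
$\vol(T)>\eps\phi\vol(A)/16$, recurse on $U$ and on $A\setminus U$.

Otherwise we trim $A$, in the manner of~\cite{SW19,LNPS23}. By one call to
Theorem~\ref{thm:known}(d), find a set $P$ that minimizes
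\[
    w(P,A\setminus P)+\frac\phi2\vol(P)
    \qquad\text{subject to }T\subseteq P\subseteq A.
\]
Output $A'=A\setminus P$ as a cluster, and output the vertices of $P$ as
singletons. Comparing $P$ with $T$ gives
$\vol(P)\le4\vol(T)/\phi\le\eps\vol(A)/4$.

Let $Y\subseteq A'$ have $\vol(Y)\le\vol(A')/2$. Lemma~\ref{lem:cut}(i) and
the comparison of $P$ with $P\cup Y$ give, respectively,
\[
    w(Y,A'\setminus Y)+w(Y,P)\ge\phi\vol(Y),\qquad
    w(Y,A'\setminus Y)-w(Y,P)\ge-\frac\phi2\vol(Y).
\]
Adding these shows that $A'$ is $(\phi/4)$-expanding.

The trimmed sets $A$ are disjoint, so trimming cuts weight at most
$\eps\vol(V)/4$. Charge each split to the volume of its smaller side $U$. A
vertex is on the smaller side at most $\log_2N$ times, so the splits cut
weight at most $4\sqrt\lambda\vol(V)\log_2N=\eps\vol(V)/4$. The total is at
most $\eps\vol(V)/2=\eps\,w(E)$.

In a split, each side has at least an $\eps\phi N^{-\delta}/256$ fraction
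of the volume. The recursion depth is therefore
$O(\eps^{-3}N^\delta\log^3N)$. The sets at one depth are disjoint and take
$O(mN^\delta)$ time in total. Replacing $\delta$ by $\delta/3$ finishes the
proof.
\end{proof}

\end{document}
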